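# Exact Minimax Designs for Global Average Treatment Effects with Aggregate Data when Interference Runs through a Noisy Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that wants the effect of a full launch can split its users, switch the whole market over time, or mix the two. We determine the best experiment when days are independent and identically distributed and users interact only through an observed, noisy supply state with a known, smooth transition law. Users may otherwise have arbitrary bounded responses, with hidden common shocks and within-day carryover. With many days, and many more users than days, we find the exact minimax risk over all adaptive designs with individual records. A nonadaptive design that records only two cohort averages attains it. For linear Gaussian supply, an optimal design is a daily switchback with a vanishingly small holdout on the opposite arm. The holdout cannot be dropped: as the effect shrinks, every pure switchback loses an unbounded factor, while the ordinary even split becomes optimal. For this supply model we also obtain the exact threshold at which a switchback overtakes the even split, and matching finite-sample bounds. The even split keeps its rate when the supply coefficients are estimated from the same experiment, provided that demand varies naturally.

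## 1 Introduction

The Global Average Treatment Effect (GATE) compares a market in which every user receives a new policy with one in which nobody does. Ridesharing platforms mostly estimate it in one of two ways. A user split compares two cohorts on the same day, so common shocks cancel, but the cohorts share one pool of drivers and their difference is biased. A switchback treats the whole market at once. It avoids this bias, but must detect a small effect against the full daily variation of the market.

Yu et al. (2026) ask whether the GATE can be recovered from a user split when only cohort averages are recorded. They fit linear varying coefficient models in which the treated fraction shifts the state equation. Under a fixed split this fraction is constant, so its coefficient cannot be separated from the intercept, although their formula for the GATE needs both. Identification therefore requires another argument. A larger question also remains: does a platform that runs such an experiment lose anything, compared with the best experiment it could have run?

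**Challenges.** First, a split market never operates under either policy being compared. Second, averages hide individual histories and common shocks, so we cannot assume a Markov or linear model for demand. Third, an optimality claim must cover designs that reassign individuals in every period using everything observed so far.

**Contributions.** We consider $N$ passengers over $n$ independent and identically distributed (i.i.d.) days. Passengers interact only through a noisy supply state, whose law depends smoothly on average demand and is known except in (iv). Let $\delta$ bound the direct effect of the policy. Let $\kappa$ bound the displacement of a day's supply path by a full launch, in units of supply noise.

(i) **Identification.** Each cohort is a smaller copy of the launched or unlaunched market, exposed to the wrong supply path. A likelihood ratio computed from cohort averages corrects the path. It recovers the GATE from an even split up to $O(1/N)$, without a model for demand or outcomes (Proposition 3.4).

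(ii) **Exact optimal design.** Let $n\to\infty$ and $N/n\to\infty$. The minimax risk over all designs is $(v^*+o(1))/n$, where $v^*$ solves a convex problem over distributions of the treated share. Adaptivity and individual records do not lower it (Theorem 4.1). For linear Gaussian supply we solve this problem (Theorem 4.2). With $Z$ standard normal, the constants in the limit $\delta\to0$ at fixed $\kappa$ are:

| Design | Limit of $n\times$ minimax risk |
|---|---|
| Best switchback | $4$ |
| Even split | $4\sinh(\kappa^2/4)$ |
| Best of all designs: switchback with a small holdout | $4\,\mathbb E\tanh^2(\kappa^2/4+\kappa Z/2)$ |

(iii) **Finite samples.** For linear Gaussian supply, and $N$ at least a supply-dependent multiple of $n$, we determine the risks up to universal constants (Theorem 4.3). When $\kappa\le1$ and $\delta\ge N^{-1/2}$, the even split has root mean squared error at most $C(\delta+\kappa)/\sqrt n$. A switchback needs on the order of $(\delta+\kappa)^{-2}$ days before it improves substantially on reporting zero.

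(iv) **Unknown supply.** Errors in a fitted supply law are multiplied by $\delta+N^{-1/2}$ under the even split. In a regular linear Gaussian model, least squares on the experiment itself therefore preserves the rate (Theorem 5.1).

### 1.1 Related Work

**Correcting user splits.** Johari et al. (2022) analyze the bias of user splits in marketplaces. Farias et al. (2022) reduce it to second order in Markov models, and Bright et al. (2025) reduce it with shadow prices. Munro et al. (2025) estimate local equilibrium effects by perturbing prices. Hays and Raghavan (2025) formalize shared-state interference and estimate the GATE from switchbacks.

Two works are closest to our identification argument. Munro (2025) identifies the global effect in a static market by rerunning a known allocation mechanism on reweighted individual reports. Wolf (2023) combines cross-sectional effects with responses to aggregate shocks to obtain general equilibrium effects to first order. Proposition 3.4 is a nonlinear, dynamic counterpart of the latter idea. Neither work optimizes over designs.

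**Optimal design.** Bojinov et al. (2023), Li et al. (2023), Wen et al. (2025) and Hu (2026) optimize or compare designs within the switchback class. Randomizing the treated share is studied by Hudgens and Halloran (2008) and Baird et al. (2018). Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax designs and estimators on networks, and Sudijono et al. (2026) give sharp results without interference. Delarue and Lobel (2026) find minimax linear estimators under Bernoulli assignment. We know of no earlier exact minimax result over all adaptive designs for a dynamic market in which every user affects every other.

**Importance weighting.** Our weights use the mixture denominator of Veach and Guibas (1995). Sakhi et al. (2025) and Jeunen (2026) use similarity between known policies to reduce the variance of A/B tests. Here the two laws being compared depend on unknown demand, which the cohorts measure. The worst-case optimality of weighting is familiar from contextual bandits (Wang et al., 2017). Our change of measure follows propagation of chaos arguments (Lacker, 2018), and our Gaussian reduction parallels composition in Gaussian differential privacy (Dong et al., 2022).

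## 2 Problem Formulation

**Market.** Each day has $m$ periods and an unobserved environment $U$, drawn i.i.d. across days. The environment contains all common shocks and all characteristics of the $N$ passengers. The observed covariates $X$ are a function of $U$. We suppress the day index.

In period $t$, passenger $i$ receives a treatment $A_t^i\in\{0,1\}$ and generates a demand vector $D_t^i$. The supply state $S_t$ is then realized. At the end of the day the passenger has a total outcome $Y^i$. Write $\bar D_t=N^{-1}\sum_iD_t^i$ and $H_t=(X,S_{1:t-1})$.

**Data.** A *design* chooses each period's assignment as any randomized function of all individual records, covariates and states observed so far. A day's covariates are seen after its first assignment. A *switchback* is a design that gives all passengers the same treatment in each period.

A *saturation design* $\pi$ draws a share $F\sim\pi$ each day and treats a uniformly random set of $NF$ passengers for the whole day. Let $k\ge1$ be the smallest cohort size it can produce. The *aggregate data* are $X$, $S_{1:m}$ and the cohort averages $D_{a,t}$ and $Y_a$, for $a\in\{0,1\}$.

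The *even split* has $F=1/2$, with $N$ even. If passengers are exchangeable, keeping one split for all $n$ days gives aggregate data with the same law. This is the design of Yu et al. (2026).

**Objective.** The estimand is

$$
\mathrm{GATE}=\mathbb E_{\text{all treated}}\Big[\frac1N\sum_iY^i\Big]-\mathbb E_{\text{none treated}}\Big[\frac1N\sum_iY^i\Big].
$$

We seek the design and estimator with the smallest worst-case mean squared error, and a test of $\mathrm{GATE}\le0$.

## 3 Identification

**Assumption 3.1 (Interference through supply).** There are measurable response functions with

$$
D_t^i=D_t^i(A^i_{1:t},S_{1:t-1},U),\qquad Y^i=Y^i(A^i_{1:m},S_{1:m},U).
$$

Given $U$ and everything that precedes it, $S_t$ has density $q_t(\cdot\mid H_t,\bar D_t)$.

**Assumption 3.2 (Smooth, noisy supply).** The densities are positive. There are constants $\lambda_t$ and measurable functions $\dot q_t$ such that, for every history (suppressed below), all $x,x'$ and all $\alpha\ge1$,

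$$
\int q_t(s\mid x')^\alpha q_t(s\mid x)^{1-\alpha}ds\le\exp\{\alpha(\alpha-1)\lambda_t^2|x'-x|^2/2\},\tag{1}
$$

$$
\int\big|q_t(s\mid x')-q_t(s\mid x)-\dot q_t(s\mid x)^\top(x'-x)\big|\,ds\le\lambda_t^2|x'-x|^2.\tag{2}
$$

Let $d_{a,t}$ and $y_a$ be the averages over all $N$ passengers of the responses to the constant treatment $a$. They are functions of the environment and the supply path.

**Assumption 3.3 (Effect size).** For some $\delta\in(0,1]$, and for all environments and supply paths,

$$
|y_a|\le1,\qquad |y_1-y_0|\le\delta,\qquad |d_{1,t}-d_{0,t}|\le\delta.
$$

Each passenger's responses to a constant treatment lie within distance 2 of these averages.

These assumptions hold throughout. Put

$$
\Lambda^2=\sum_t\lambda_t^2,\qquad \kappa=\Lambda\delta,\qquad \gamma=\delta+\kappa,
$$

and take $\Lambda>0$.

Assumption 3.1 is the substantive restriction. The policy reaches supply only through demand, and hidden shocks reach supply only through demand and the observed history. Passengers may be heterogeneous, dependent and discontinuous in their responses.

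Assumption 3.2 supplies the overlap that a fixed split lacks. Its main example is the linear Gaussian model

$$
S_t=G_t(H_t)+B_t\bar D_t+\Sigma_t^{1/2}\varepsilon_t,\qquad \varepsilon_t\sim N(0,I),\tag{3}
$$

with arbitrary $G_t$ and $\lambda_t=\|\Sigma_t^{-1/2}B_t\|_{\rm op}$. It also covers scalar states with logistic or Student noise and a mean with two bounded derivatives in demand. Indeed, a log-likelihood ratio bounded in absolute value by $\lambda_t|x'-x|$ implies (1) (Bun and Steinke, 2016), and Taylor's theorem gives (2).

In Assumption 3.3, a larger fixed bound in place of 2 changes only unspecified constants.

For $f\in[0,1]$, define

$$
L_f=\prod_{t=1}^m q_t\big(S_t\mid H_t,\ fD_{1,t}+(1-f)D_{0,t}\big).
$$

This is a function of the aggregate data. It measures how likely the observed supply path would be if the two cohorts were mixed in proportions $f$ and $1-f$.

**Proposition 3.4.** Consider a split with treated share $F$.

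(i) Given the cohorts, $\mathbb E[Y_aL_a/L_F]$ equals the expected average outcome in the market whose only passengers are those of cohort $a$.

(ii) If the cohorts are uniformly random with sizes at least $k$, then for a universal $C$,

$$
\Big|\mathbb E\Big[\frac{L_1Y_1-L_0Y_0}{L_F}\Big]-\mathrm{GATE}\Big|\le\frac{C\Lambda(1+\Lambda)}{k}.
$$

The remaining bias comes only from the finite cohort size. It does not grow with the effect size.

## 4 Minimax Designs

In this section the supply law $q$ is known. For a saturation design $\pi$, put $L_\pi=\int L_f\,\pi(df)$ and form the daily contrast

$$
T=\frac{L_1Y_1-L_0Y_0}{L_\pi}.\tag{4}
$$

The estimator $\widehat{\mathrm{GATE}}$ is the average of the $n$ contrasts, clipped to $[-2,2]$.

Worst cases are taken over all environments, covariates and responses satisfying Assumptions 3.1 and 3.3. Let $\mathcal R_{\rm all}$ be the minimax mean squared error over all designs and estimators. Let $\mathcal R_{\rm sb}$ be the same quantity over switchbacks. Both allow individual records.

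A *scenario* $\sigma$ consists of a value of $X$ and measurable functions $d_{a,t}(s_{1:t-1})$ with $|d_{1,t}-d_{0,t}|\le\delta$. For a scenario and any distribution $\pi$ on $[0,1]$, define the path densities

$$
\ell_f=\prod_t q_t\big(s_t\mid H_t,\ fd_{1,t}+(1-f)d_{0,t}\big),\qquad \ell_\pi=\int\ell_f\,\pi(df).
$$

With $J(x,y)=|x-y|+\delta\min(x,y)$, set

$$
v(\pi,\sigma)=\int\frac{J(\ell_1,\ell_0)^2}{\ell_\pi}\,ds_{1:m},\qquad v(\pi)=\sup_\sigma v(\pi,\sigma).
$$

Write $v_{\rm split}$ for the value of $v$ at the point mass at $1/2$.

**Theorem 4.1.** Fix $q$ and $\delta$, and let $n\to\infty$ with $N/n\to\infty$.

(i) Let saturation designs $\pi_n$ converge weakly to $\pi$, with $k/n\to\infty$. The minimax risk under $\pi_n$ with individual records is $(v(\pi)+o(1))/n$, and $\widehat{\mathrm{GATE}}$ attains it.

(ii) The minimum $v^*=\min_\pi v(\pi)$ exists, and $n\mathcal R_{\rm all}\to v^*$. Hence saturation designs with aggregate data are asymptotically minimax among all designs.

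(iii) $n\mathcal R_{\rm sb}\to4$.

(iv) If $\kappa\le1$, then $\delta^2\le v^*\le v_{\rm split}\le C\gamma^2$ and $v_{\rm split}-v^*\le C\kappa\gamma^2$, for a universal $C$.

By (iv), for each supply law, $v_{\rm split}/v^*\to1$ as $\delta\to0$. In the same limit the best switchback loses a factor of order $\delta^{-2}$.

**Theorem 4.2.** Under (3), let $p_f$ be the $N(\kappa(f-\frac12),1)$ density and $p_\pi=\int p_f\,\pi(df)$. Then

$$
v(\pi)=\int_{\mathbb R}\frac{J(p_1,p_0)^2}{p_\pi}\,dz.
$$

The unique minimizer puts mass $1/2$ at each of 0 and 1. With $Z\sim N(0,1)$ and $\Phi$ its distribution function,

$$
v^*=\mathbb E\Big\{\delta+(2-\delta)\Big|\tanh\Big(\frac{\kappa^2}4+\frac{\kappa Z}2\Big)\Big|\Big\}^2<\min\{4,v_{\rm split}\},
$$

$$
v_{\rm split}=2e^{\kappa^2/4}\{\Phi(\kappa)+(1-\delta)^2\Phi(-\kappa)\}-2(1-\delta)e^{-\kappa^2/4}.
$$

The optimal design is easy to run. Each day a fair coin selects the market's policy, and $k$ random passengers receive the other policy, where $n\ll k\ll N$. The holdout barely changes the market. Its purpose is to reveal demand and outcomes under the other policy in the same hidden environment. This lowers the constant from 4 to $v^*$.

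The theorem also settles the choice between the two classical designs. Since $J$ increases with $\delta$,

$$
4\sinh(\kappa^2/4)\le v_{\rm split}\le2e^{\kappa^2/4}\Phi(\kappa).
$$

The even split therefore has smaller asymptotic minimax risk than every switchback when $\kappa\le1.7$, and loses to the best switchback when $\kappa\ge1.88$. As $\delta\to0$, the threshold tends to $2\sqrt{\log(1+\sqrt2)}$.

Experiments often last only a few weeks. The next result holds for every $n$, with constants that do not depend on $m$. Put

$$
\varrho^2=(1+\Lambda)^2(\delta^2+1/N).
$$

**Theorem 4.3.** Suppose that $N$ is even and $n\Lambda^2\le N$.

(i) If $\kappa\le\kappa_0$, the even split satisfies $\mathbb E(\widehat{\mathrm{GATE}}-\mathrm{GATE})^2\le C\varrho^2/n$, where $C$ depends only on $\kappa_0$.

(ii) Under (3), for every $\kappa$ and up to universal constants,

$$
\mathcal R_{\rm all}\asymp\min\Big\{\gamma^2,\frac{\varrho^2}n,\frac1n\Big\},\qquad \mathcal R_{\rm sb}\asymp\min\Big\{\gamma^2,\frac1n\Big\}.
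$$

The three terms in $\mathcal R_{\rm all}$ correspond to reporting zero, running the even split, and running a daily switchback. Under (3), the even split is thus rate optimal among all designs whenever $\kappa\le1$ and $\delta\ge(nN)^{-1/2}$.

## 5 Estimation and Inference

**Estimation.** Let $\hat q$ be a positive fitted supply law, obtained from historical data or from the experiment itself. Using it in (4) gives contrasts $\hat T_1,\dots,\hat T_n$ and their clipped mean $\widehat{\mathrm{GATE}}_{\hat q}$.

We say that $\hat q$ has *error* $\hat\epsilon$ if, on each day $j$ and in each period, the map

$$
x\mapsto\log\hat q_t(S_t\mid H_t,x)-\log q_t(S_t\mid H_t,x)
$$

is Lipschitz on the segment from $D_{0,t}$ to $D_{1,t}$ with constant $\hat\epsilon K_j$, where $\mathbb Ee^{K_j^2}\le2$. The variable $\hat\epsilon$ may depend on all the data.

**Inference.** Let $\bar T$ and $\hat s^2$ be the sample mean and variance of the $\hat T_j$. We reject $\mathrm{GATE}\le0$ when $\sqrt n\,\bar T/\hat s$ exceeds a standard normal quantile.

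**Theorem 5.1.** Suppose that $\kappa\le\kappa_0$.

(i) There are $c,C$, depending only on $\kappa_0$, such that every saturation design with $\Lambda^2\le ck$ satisfies

$$
\big\|\widehat{\mathrm{GATE}}_{\hat q}-\widehat{\mathrm{GATE}}\big\|_2\le Cm(\delta+k^{-1/2})\|\hat\epsilon\|_4.
$$

(ii) Consider the even split with $n\Lambda^2\le N$. Let (3) hold with $G_t(H_t)=\Gamma_t\widetilde X_t$, where $\widetilde X_t$ is a known function of $H_t$. Suppose that $(\Gamma_t,B_t,\Sigma_t)_{t\le m}$ lies in a known compact convex set on which each $\Sigma_t$ is positive definite. Suppose also that the regressors $(\widetilde X_t,\bar D_t)$ are uniformly sub-Gaussian, with second-moment matrices bounded below. Fit $\hat q$ by least squares on the same $n$ days, projected onto the parameter set. Then

$$
\mathbb E(\widehat{\mathrm{GATE}}_{\hat q}-\mathrm{GATE})^2\le C(\delta^2+1/N)/n,
$$

where $C$ depends only on $m$, the dimensions, the parameter set and the regressor bounds.

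(iii) Consider even splits with $n\to\infty$, $n\Lambda^2/N\to0$, $\sqrt n\,m\|\hat\epsilon\|_4\to0$, and $\mathrm{Var}(T)/\varrho^2$ bounded away from zero. Then $\sqrt n(\bar T-\mathrm{GATE})/\hat s$ converges in law to $N(0,1)$.

The regressor condition in (ii) is the one used by Yu et al. (2026). Here it asks for natural variation in total demand, and for none in the treated share.

If a long history gives $\|\hat\epsilon\|_4=o(n^{-1/2})$ uniformly, part (i) preserves the exact constants of Section 4. We do not claim these constants, or the uncorrected test, for a supply law fitted on only $n$ days.

## 6 Examples

**Example 6.1 (A sign reversal).** Let $m=1$, $D_1^i=(A^i-\frac12)\delta$, $S_1=4\bar D_1+\varepsilon$ with $\varepsilon\sim N(0,1)$, and $Y^i=(D_1^i-\sin S_1)/2$. The difference in cohort means is $\delta/2$ on every day. Yet $\mathrm{GATE}=\delta/2-e^{-1/2}\sin(2\delta)$, which is negative for $\delta\le1/4$. Passengers are identical, so by Proposition 3.4(i) the contrast (4) is exactly unbiased under the even split.

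**Example 6.2 (The demand–supply gap).** Suppose that driver capacity is $\beta_1$ times its last value, plus $\beta_2\bar D_{t-1}$, plus Gaussian noise. Let $S_t$ be demand minus capacity. Then

$$
S_t=\beta_1S_{t-1}+\bar D_t-(\beta_1+\beta_2)\bar D_{t-1}+\text{noise}.
$$

This has the form (3) once lagged requests are included in the demand vector. The estimator therefore allows outcomes that depend nonlinearly on the current gap, which Yu et al. (2026) find important.

**Example 6.3 (Size of the gains).** For $\delta\to0$ and $\kappa=0.5,1,2$, the even split has constants of about $0.25$, $1.01$ and $4.7$. The optimal design has about $0.24$, $0.82$ and $2.2$. The best switchback has 4 throughout.

All these comparisons are worst-case statements over a class with arbitrary within-day carryover. Further structure, such as short memory, can change them. Hidden confounding of supply and dependence across days are outside our assumptions.

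# Appendix

## A Notation and Preliminary Results

For $r=1,2$, let $\|W\|_{\psi_r}$ be the least $b$ with $\mathbb E\exp(|W|^r/b^r)\le2$. We use four standard results.

- **Martingale inequality** (Pinelis, 1994). A Hilbert space martingale that starts at zero and has $k$ increments of norm at most $b$ satisfies $\mathbb P(|M_k|\ge x)\le2e^{-x^2/(2kb^2)}$.
- **Two-point bound** (Tsybakov, 2009, Chapter 2). If two data laws are within total variation $1/2$, the minimax squared error is at least a universal multiple of the squared difference of their estimands.
- **Van Trees inequality** (Gill and Levit, 1995). In a regular family indexed by $|\eta|\le\eta_0$, with Fisher information at most $\mathcal I$, the minimax squared error for $b\eta$ is at least $b^2/(\mathcal I+C\eta_0^{-2})$.
- **Minimax theorem** (Sion, 1958). Minimum and supremum commute for a separately continuous convex–concave function on convex sets, if the set of minimization is compact.

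**Lemma A.1.** Let $x_t,x_t'$ be $\mathcal F_{t-1}$-measurable for a filtration to which $S_t$ and $H_{t+1}$ are adapted. Suppose that $S_t$ has density $q_t(\cdot\mid H_t,x_t)$ given $\mathcal F_{t-1}$. Put

$$
r_t=\frac{q_t(S_t\mid H_t,x_t')}{q_t(S_t\mid H_t,x_t)},\qquad R_t=r_1\cdots r_t.
$$

For $p\ge1$, we have $\|R_t^{\pm1}-1\|_p\le C\Lambda b$ in each of two cases:

(a) $|x_t'-x_t|\le b$ for all $t$, and $\Lambda b\le\kappa_0$;

(b) $\|x_t'-x_t\|_{\psi_2}\le b$ for all $t$, and $\Lambda b\le1/(4p)$.

The constant depends only on $p$ and, in case (a), on $\kappa_0$.

*Proof.* Exchanging $x$ and $x'$ extends (1) to $\alpha\le0$. Let $\Omega_t=\sum_{s\le t}\lambda_s^2|x_s'-x_s|^2$. Then $R_t^\alpha e^{-\alpha(\alpha-1)\Omega_t/2}$ is a supermartingale for $|\alpha|\ge1$.

In case (a), take $|\alpha|=\max\{2p,1/(\Lambda b)\}$. Then $\mathbb ER_t^\alpha\le e^{\alpha^2\Lambda^2b^2}\le C$.

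In case (b), convexity gives $\mathbb E\exp\{\Omega_t/(\Lambda b)^2\}\le2$. Take $|\alpha|=1/(2\Lambda b)$. Cauchy–Schwarz and the supermartingale of order $2\alpha$ give $\mathbb ER_t^\alpha\le(\mathbb Ee^{3\alpha^2\Omega_t})^{1/2}\le\sqrt2$.

In both cases $\mathbb Ee^{|\alpha\log R_t|}\le C$, with $|\alpha|\ge2p$ and $1/|\alpha|\le2\Lambda b$. Apply Cauchy–Schwarz to $|R_t^{\pm1}-1|\le|\log R_t|e^{|\log R_t|}$. ∎

**Reference laws.** Fix a market and a saturation design. Each value of $U$ determines a scenario, and hence densities $\ell_f$. Let $Q_f$ draw $U$, $F$ and the cohorts as in the experiment, and then draw the supply path from $\ell_f$. The actual law $P$ draws the path from $L_F$. Under $Q_1$ and $Q_0$, the pair $(U,S)$ has its law under full treatment and full control, respectively.

Under every $Q_f$, the share and cohorts are independent of $(U,S)$. Given $(U,S,F)$, each cohort is therefore a simple random sample. Consider a sample of size $k'$ from a centered population of vectors of norm at most 2. The Doob martingale of its sum has $j$th increment equal to $(N-k')/(N-j)$ times the conditionally centered $j$th draw. This has norm at most 4. The martingale inequality gives

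$$
\|D_{a,t}-d_{a,t}\|_{\psi_2}+\|Y_a-y_a\|_{\psi_2}\le C/\sqrt k\tag{5}
$$

under every $Q_f$, also conditionally on $F$.

Suppose now that $\kappa\le\kappa_0$, and put $Q=Q_{1/2}$. Write $W=O_*(b)$ if, for each $p$, we have $\|W\|_{L^p(Q)}\le Cb$ whenever $\Lambda^2\le ck$. Here $c$ and $C$ depend only on $p$ and $\kappa_0$. By Hölder's inequality such bounds multiply. Only finitely many values of $p$ will be needed.

In calculations under $Q$, we divide every $\ell_f$ and $L_f$ by $\ell_{1/2}$. This leaves $T$ unchanged, and gives $dQ_f/dQ=\ell_f$ and $dP/dQ=L_F$.

**Lemma A.2.** Let $\kappa\le\kappa_0$ and $\Lambda^2\le ck$, and put $e=(1+\Lambda)/\sqrt k$. Under $P$,

$$
|\mathbb ET-\mathrm{GATE}|\le Ce,\qquad \mathbb ET^2\le v(\pi)+Ce,\qquad \|T\|_4\le C(\gamma+e),
$$

$$
\|L_a/L_\pi\|_8\le C,\qquad \|D_{1,t}-D_{0,t}\|_{\psi_2}\le C(\delta+k^{-1/2}).
$$

Moreover, for all scenarios and all distributions $\pi,\pi'$ on $[0,1]$,

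$$
v(\pi,\sigma)\le C\gamma^2,\qquad |v(\pi,\sigma)-v(\pi',\sigma)|\le C\kappa\gamma^2\,\mathcal W(\pi,\pi'),\tag{6}
$$

where $\mathcal W$ is the Wasserstein-1 distance.

*Proof.* Use the filtration generated by $U$, $F$, the cohorts and $S_{1:t}$. By Lemma A.1(a), the densities between the laws $Q_f$ have bounded moments of all orders. Moment bounds therefore transfer between these laws by Cauchy–Schwarz. Lemma A.1 and (5) now give, uniformly in $f,f'$ and conditionally on $F$,

$$
\ell_f/\ell_{f'}=1+O_*(\kappa|f-f'|),\qquad (L_f/\ell_f)^{\pm1}=1+O_*(\Lambda/\sqrt k).
$$

Minkowski's inequality gives $L_\pi-\ell_\pi=O_*(e)$ and $\ell_\pi-\ell_{\pi'}=O_*(\kappa\mathcal W(\pi,\pi'))$. Jensen's inequality gives $1/L_\pi\le\int L_f^{-1}\pi(df)=O_*(1)$, and likewise $1/\ell_\pi=O_*(1)$. Also $J(\ell_1,\ell_0)=O_*(\gamma)$. Applied to a market with one scenario, these bounds prove (6).

Let $T^\circ=(\ell_1y_1-\ell_0y_0)/\ell_\pi$. If $\ell_1\ge\ell_0$, its numerator is $(\ell_1-\ell_0)y_1+\ell_0(y_1-y_0)$. The other case is symmetric, so

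$$
|T^\circ|\le J(\ell_1,\ell_0)/\ell_\pi=O_*(\gamma).
$$

We also have $T=T^\circ+O_*(e)$ and $L_F=\ell_F+O_*(e)$. Since $F$ is independent of $(U,S)$ under $Q$, for $r=1,2$,

$$
\mathbb E_PT^r=\mathbb E_Q[L_FT^r]=\mathbb E_Q[\ell_\pi(T^\circ)^r]+O(e).
$$

The last expectation equals the GATE for $r=1$, and is at most $v(\pi)$ for $r=2$. The remaining bounds hold under $Q$ by the above and (5). They transfer to $P$ by Cauchy–Schwarz, since $L_F=O_*(1)$. ∎

## B Proofs of the Proposition and Theorems

### B.1 Proof of Proposition 3.4

Fix $U$ and the cohorts. Each $D_{a,t}$ is then a deterministic function of the earlier supply path. The path has density $L_F$ in the experiment and density $L_a$ in the market formed by cohort $a$. In both, $Y_a$ is the same function of the path. This proves (i).

For (ii), we may assume that $\Lambda^2/k$ is below a small universal constant. Otherwise the bound follows from (i) and $|Y_a|\le3$.

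Work under $Q_a$ and apply Lemma A.1(b) with $x_t=d_{a,t}$ and $x_t'=D_{a,t}$. Put $\Delta_t=x_t'-x_t$. The bias for arm $a$ is

$$
\mathbb E[R_mY_a]-\mathbb Ey_a=\mathbb E[(R_m-1)(Y_a-y_a)]+\mathbb E[(R_m-1)y_a],
$$

because $\mathbb E[Y_a\mid U,S]=y_a$. By (5), the first term is at most $C\Lambda/k$ in absolute value. For the second, write

$$
R_m-1=\sum_t(r_t-1)+\sum_t(R_{t-1}-1)(r_t-1).
$$

By (2), $r_t-1$ equals $(\dot q_t/q_t)(S_t\mid H_t,d_{a,t})^\top\Delta_t$ plus a remainder with $L^1$ norm at most $C\lambda_t^2/k$. The linear term has mean zero given $(U,S)$. The first sum therefore contributes at most $C\Lambda^2/k$.

The second sum is a martingale. By (1) with $\alpha=2$, its second moment is at most

$$
\sum_t\|R_{t-1}-1\|_4^2\,\big\|e^{\lambda_t^2|\Delta_t|^2}-1\big\|_2\le C\Lambda^4/k^2.
$$

Since $|y_a|\le1$, it also contributes at most $C\Lambda^2/k$. ∎

### B.2 Proof of Theorem 4.1

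**Step 1: Upper bounds.** By (6), $v$ is weakly continuous, so it attains its minimum. Clipping cannot increase the error. Lemma A.2 gives, uniformly over markets,

$$
n\,\mathbb E(\widehat{\mathrm{GATE}}-\mathrm{GATE})^2\le v(\pi_n)+Ce+Cne^2\to v(\pi).
$$

Every $\pi$ is a limit of designs with $k/n\to\infty$: move its mass into $[\sqrt{n/N},1-\sqrt{n/N}]$ and round to multiples of $1/N$. This proves the upper bounds in (i) and (ii).

For (iii), assign each whole day by a fair coin $A$. The statistic $2(2A-1)N^{-1}\sum_iY^i$ is unbiased and bounded by 2 in absolute value. Hence $\mathcal R_{\rm sb}\le4/n$ for every $n$.

**Step 2: A family of markets.** Let $\mu$ be a finitely supported distribution of scenarios. Let $g_\sigma$ be bounded nonnegative functions of the supply path. Take $U=(\sigma,\omega)$, where $\sigma\sim\mu$ and $\omega$ is independent and uniform on $[-1,1]$.

A passenger whose first treatment is $a$ demands $d_{a,t}$ in each period, whatever the later treatments are. That passenger's outcome is $\zeta z_a$, where

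$$
\zeta=\operatorname{sign}\{\eta g_\sigma(S)-\omega\},\qquad
(z_1,z_0)=\begin{cases}(1,\,1-\delta),&\ell_1(S)\ge\ell_0(S),\\ (\delta-1,\,-1),&\text{otherwise.}\end{cases}
$$

Assumption 3.3 holds. Take $|\eta|\le\eta_0$ with $\eta_0\|g\|_\infty<1$. Then $\mathbb E[\zeta\mid\sigma,S]=\eta g_\sigma(S)$. Since $\ell_1z_1-\ell_0z_0=J(\ell_1,\ell_0)$,

$$
\mathrm{GATE}=b\eta,\qquad b=\mathbb E_\mu\int g_\sigma J(\ell_1,\ell_0).
$$

Consider any design, and reveal $\sigma$ and $\zeta$ at the end of each day. The share $F_j$ treated in the first period of day $j$ is independent of that day's scenario. Given both and the past, the supply path has density $\ell_{F_j}$. The likelihood depends on $\eta$ only through the daily factors $1+\eta\zeta g_\sigma(S)$, whose scores are martingale differences. The Fisher information is therefore at most

$$
\frac{\sum_j\mathbb E\,I(F_j)}{1-\eta_0^2\|g\|_\infty^2},\qquad I(f)=\mathbb E_\mu\int g_\sigma^2\ell_f.
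$$

The function $I$ is continuous. Apply the van Trees inequality, let $n\to\infty$, and then let $\eta_0\to0$. The lower limit of $n$ times the minimax risk is at least

$$
\frac{b^2}{\sup_fI(f)}\ \text{ over all designs},\qquad \frac{b^2}{\int I\,d\pi}\ \text{ under }\pi_n.\tag{7}
$$

**Step 3: Proof of (i) and (ii).** Put $v(\pi,\mu)=\mathbb E_\mu v(\pi,\sigma)$ and choose $g_\sigma=\min\{J(\ell_1,\ell_0)/\ell_\pi,M\}$. Then $\int I\,d\pi\le v(\pi,\mu)$, and $b\uparrow v(\pi,\mu)$ as $M\to\infty$. The second bound in (7), maximized over $\mu$, proves (i).

For (ii), fix $\mu$ and let $\pi$ minimize $v(\cdot,\mu)$. The derivative toward the point mass at any $f$ is nonnegative, so

$$
\mathbb E_\mu\int\frac{J(\ell_1,\ell_0)^2}{\ell_\pi^2}\,\ell_f\le v(\pi,\mu).
$$

Differentiation is justified because, for steps at most $1/2$, the difference quotients are dominated by $2J^2(\ell_\pi+\ell_f)/\ell_\pi^2$. This is integrable by the bounds in the proof of Lemma A.2.

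Thus $\sup_fI(f)\le v(\pi,\mu)$, and the first bound in (7) gives

$$
\liminf n\mathcal R_{\rm all}\ge\sup_\mu\min_\pi v(\pi,\mu).
$$

The function $v(\pi,\mu)$ is convex and continuous in $\pi$, which ranges over a weakly compact set. It is linear in $\mu$ and continuous in total variation. By the minimax theorem, the right side equals $v^*$.

**Step 4: Proof of (iii).** Let $\nu$ put mass $(1-\epsilon)/2$ at each of $\pm1$ and spread mass $\epsilon$ uniformly over $[-1,1]$. Put $\nu_\eta(dy)=(1+\eta y)\nu(dy)$ for $|\eta|\le1/2$.

Let all demands be zero and let $U$ be uniform on $[0,1]$. A passenger whose first treatment is $a$ has as outcome the $U$-quantile of $\nu_{(2a-1)\eta}$. The two distribution functions differ by at most $2|\eta|$, and each grows at rate at least $\epsilon/4$ on $[-1,1]$. Their quantiles thus differ by at most $8|\eta|/\epsilon$. Assumption 3.3 holds for $|\eta|\le\eta_0\le\epsilon\delta/8$.

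The GATE is $2\eta\int y^2d\nu$, with slope at least $2(1-\epsilon)$. A switchback observes one draw from $\nu_\eta$ or $\nu_{-\eta}$ per day, with information at most $1/(1-\eta_0)$. Hence

$$
\liminf n\mathcal R_{\rm sb}\ge4(1-\epsilon)^2(1-\eta_0).
$$

Let $\eta_0$ and then $\epsilon$ tend to zero.

**Step 5: Proof of (iv).** A scenario with $d_1=d_0$ has $v(\pi,\sigma)=\delta^2$ for every $\pi$. The other bounds follow from (6). ∎

### B.3 Proof of Theorem 4.2

Fix a scenario and work under $Q$, with innovations $\varepsilon_t$. Put

$$
c_t=\Sigma_t^{-1/2}B_t(d_{1,t}-d_{0,t}),\qquad M=\sum_tc_t^\top\varepsilon_t,\qquad \Omega=\sum_t|c_t|^2\le\kappa^2.
$$

The $c_t$ are predictable. With $\theta=f-\frac12$, the normalized densities are $\ell_f=\exp(\theta M-\theta^2\Omega/2)$.

Take an independent standard normal $Z'$ and define $Z=(M+\sqrt{\kappa^2-\Omega}\,Z')/\kappa$. For every real $\theta$,

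$$
\mathbb E\big[e^{\theta\kappa Z-\theta^2\kappa^2/2}\mid S\big]=e^{\theta M-\theta^2\Omega/2}.
$$

The right side has mean one, so $Z\sim N(0,1)$. The same display shows that $\ell_f=\mathbb E[(p_f/p_{1/2})(Z)\mid S]$.

The function $J(x,y)=\max\{x-(1-\delta)y,\ y-(1-\delta)x\}$ is convex and nonnegative on the positive quadrant. Hence $(x,y,w)\mapsto J(x,y)^2/w$ is convex for $w>0$. Conditional Jensen's inequality gives

$$
v(\pi,\sigma)\le\int J(p_1,p_0)^2/p_\pi.
$$

Choose unit vectors $u_t,w_t$ with $\Sigma_t^{-1/2}B_tw_t=\lambda_tu_t$. The scenario $d_{a,t}=(a-\frac12)\delta w_t$ has $\Omega=\kappa^2$, so it gives equality. This proves the formula for $v(\pi)$.

Let $\pi^*$ put mass $1/2$ at each of 0 and 1. Since $p_1(z)/p_0(z)=e^{\kappa z}$,

$$
g(z):=\frac{J(p_1,p_0)}{p_{\pi^*}}=\delta+(2-\delta)|\tanh(\kappa z/2)|.
$$

This function is even and strictly increasing in $|z|$. Therefore $I(f)=\int g^2p_f$ is strictly increasing in $|f-\frac12|$, and $I(0)=I(1)=\int gJ=v(\pi^*)$. By Cauchy–Schwarz,

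$$
v(\pi)\ge\frac{(\int gJ)^2}{\int I\,d\pi}\ge v(\pi^*).
$$

Equality in the second step forces $\pi$ to be supported on $\{0,1\}$. Equality in the first forces $p_\pi=p_{\pi^*}$. Thus $\pi^*$ is the unique minimizer and $v^*=I(1)$. This is less than 4 because $g<2$.

Finally,

$$
v_{\rm split}=e^{-\kappa^2/4}\,\mathbb E\{e^{\kappa|Z|/2}-(1-\delta)e^{-\kappa|Z|/2}\}^2.
$$

Substituting $\mathbb Ee^{\pm\kappa|Z|}=2e^{\kappa^2/2}\Phi(\pm\kappa)$ gives the stated formula. ∎

### B.4 Proof of Theorem 4.3

**Upper bounds.** Suppose first that $\Lambda^2/N$ is small enough for Lemma A.2. That lemma and Proposition 3.4 bound the risk by

$$
C\varrho^2/n+C\Lambda^2(1+\Lambda)^2/N^2\le C'\varrho^2/n.
$$

Otherwise $\varrho^2/n\ge(\Lambda^2/N)^2$ is bounded below, while the risk is at most 16. This proves (i).

Letting $\alpha\downarrow1$ in (1) and using the chain rule gives $\mathrm{KL}(Q_1\|Q_0)\le\kappa^2/2$. By Pinsker's inequality, $|\mathrm{GATE}|\le\delta+\kappa$. The zero estimator thus has risk at most $\gamma^2$. We also know that $\mathcal R_{\rm sb}\le4/n$. If $\kappa\le1$, part (i) supplies the remaining term. If $\kappa>1$, then $\varrho>1$ and that term is not needed.

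**A family for the lower bounds.** Fix $X$, and let $u_t,w_t$ be as in Section B.3. The environment has the following independent components:

- standard normal variables $V,W$ and standard normal vectors $V_1,\dots,V_m$;
- an effect $h\in[-\delta,\delta]$;
- i.i.d. variables $\xi^i$ with a fixed symmetric density on $[-\frac12,\frac12]$ that has finite Fisher information for location.

Define

$$
x^i=(A_1^i-\tfrac12)h+\xi^i,\qquad D_t^i=V_t+(V+x^i)w_t,\qquad Y^i=\sin(W+x^i+Z),
$$

where

$$
Z=\Lambda^{-1}\sum_t\lambda_tu_t^\top\Sigma_t^{-1/2}\{S_t-G_t(H_t)-B_t(V_t+Vw_t)\}.
$$

The variable $Z$ is a function of $(U,S)$, so Assumptions 3.1 and 3.3 hold. Under any design, $Z=\Lambda\bar x+\varepsilon$, where $\varepsilon=\Lambda^{-1}\sum_t\lambda_tu_t^\top\varepsilon_t$ is standard normal and bars denote averages over passengers. Consequently

$$
\mathrm{GATE}=2\chi\,\mathbb E\sin\frac{(1+\Lambda)h}2,\qquad \chi=\exp(-1)\,\mathbb E\cos(\xi^1+\Lambda\bar\xi).
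$$

Since $\Lambda^2\le N$, we have $\|\xi^1+\Lambda\bar\xi\|_2\le1$, and hence $\chi\ge\exp(-1)/2$. We apply the two-point bound three times, with $c$ a small universal constant. In each case $(1+\Lambda)|h|\le1$.

**Sampling noise.** Compare the constants $h=\pm h_0$, where $h_0=\min\{\delta,c(nN)^{-1/2}\}$. Under any design, the variables $(2A_1^i-1)x^i$ over all days are $nN$ i.i.d. copies of $h/2+\xi^1$. All observations can be generated from them without knowing $h$. The squared Hellinger distance between the two product laws is at most $CnNh_0^2\le Cc^2$. Therefore

$$
\mathcal R_{\rm all}\gtrsim\min\{\gamma^2,(1+\Lambda)^2/(nN)\}.
$$

**Variation across days.** Let $h=\pm h_0$ with probabilities $(1\pm\eta)/2$, where $h_0=\min\{\delta,(1+\Lambda)^{-1}\}$. Compare $\eta=\pm c/\sqrt n$. Even if each day's $h$ is revealed, the Kullback–Leibler divergence is at most $Cc^2$. Therefore

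$$
\mathcal R_{\rm all}\gtrsim\min\{\gamma^2,1\}/n.
$$

Since $\varrho^2/n=\gamma^2/n+(1+\Lambda)^2/(nN)$, the two bounds together give the claim for $\mathcal R_{\rm all}$.

**Switchbacks.** Compare the constants $h=\pm h_0$, where $h_0=\min\{\delta,c/((1+\Lambda)\sqrt n)\}$. On a day whose first treatment is $a$, put

$$
V'=V+(a-\tfrac12)h,\qquad W'=W+(1+\Lambda)(a-\tfrac12)h.
$$

Then $D_t^i=V_t+(V'+\xi^i)w_t$ and $Y^i=\sin(W'+\xi^i+\Lambda\bar\xi+\varepsilon)$. The observations depend on $h$ only through the Gaussian pair $(V',W')$. By the chain rule, the divergence over $n$ days is at most $n(1+\Lambda)^2h_0^2\le c^2$. Hence $\mathcal R_{\rm sb}\gtrsim\min\{\gamma^2,1/n\}$. ∎

### B.5 Proof of Theorem 5.1

**Part (i).** On day $j$, let $\Xi_j=K_j\sum_t|D_{1,t}-D_{0,t}|$. By Lemma A.2,

$$
\|\Xi_j\|_{\psi_1}\le\beta:=Cm(\delta+k^{-1/2}).
$$

Replacing $q$ by $\hat q$ changes each $\log(L_f/L_a)$ by at most $\hat\epsilon\Xi_j$. It therefore changes $\log(L_\pi/L_a)$ by at most the same amount. On the event $\hat\epsilon\beta\le1/16$,

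$$
|\hat T_j-T_j|\le\hat\epsilon\,\Psi_j,\qquad \Psi_j=3\,\frac{L_0+L_1}{L_\pi}\,\Xi_j\exp\Big(\frac{\Xi_j}{16\beta}\Big).\tag{8}
$$

Hölder's inequality with exponents 8, 16 and 16 gives $\|\Psi_j\|_4\le C\beta$. Outside that event, the two clipped estimators differ by at most $4\le64\hat\epsilon\beta$. Their difference is thus always at most $\hat\epsilon(64\beta+n^{-1}\sum_j\Psi_j)$. Cauchy–Schwarz completes the proof.

**Part (ii).** Compactness bounds $\Lambda$, and hence $\kappa$. The gradient in $x$ of the Gaussian log density is $B_t^\top\Sigma_t^{-1}(S_t-\Gamma_t\widetilde X_t-B_tx)$. It is Lipschitz in the parameter $\vartheta=(\Gamma_t,B_t,\Sigma_t)_t$, with constant $C(|S_t|+|\widetilde X_t|+|x|)$. On the relevant segment $|x|\le|\bar D_t|+5$, so this constant is sub-Gaussian. We may therefore take $\hat\epsilon=C|\hat\vartheta-\vartheta|$.

By a fourth-moment bound, all sample second-moment matrices are at least half their population lower bound, except on an event of probability $O(n^{-2})$. On the good event, the least squares coefficients and residual covariances have $L^4$ error $O(n^{-1/2})$, by moment bounds for averages of i.i.d. centered variables. On the bad event, the projected error is bounded by the diameter of the parameter set. Hence $\|\hat\epsilon\|_4\le Cn^{-1/2}$.

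If $\Lambda^2\le ck$, combine (i) with Theorem 4.3(i). Otherwise $N$ and $n$ are bounded, and clipping gives the claim.

**Part (iii).** Lemma A.2 gives $\|T\|_4\le C\varrho$. Together with the variance condition, this yields Lyapunov's central limit theorem for the $T_j$, and ratio consistency of their sample variance. By Proposition 3.4, their bias is at most $C\varrho\Lambda/\sqrt N=o(\varrho/\sqrt n)$.

The event in (8) has probability tending to one. On it,

$$
\Big\{n^{-1}\sum_j(\hat T_j-T_j)^2\Big\}^{1/2}\le\hat\epsilon\,O_P(\beta)=o_P(\varrho/\sqrt n).
$$

The left side bounds the change in the sample mean and, up to a factor $\sqrt{n/(n-1)}$, in the sample standard deviation. Slutsky's lemma completes the proof. ∎
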